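## CONVEX RESOURCE ALLOCATION WITH INTEGER EXPONENTS: OPTIMAL VALUES, CONJUGATES, AND THE LIMITS OF CLOSED FORMS

Claude

*Autonomous unpublished manuscript*

A budget is to be divided among the jobs of a project whose precedence constraints form a directed acyclic graph. A job with work load $w$ that receives the amount $r$ takes time $(w/r)^{1/k}$, and the project should finish as early as possible. Monma, Schrijver, Todd and Wei solved this problem in closed form on series-parallel graphs and on certain level graphs. They asked how large the minimal polynomials of an optimal solution can be.

For every positive integer $k$, we determine exactly which numbers are minimum completion times of projects with rational data. If $k$ is even, every positive real algebraic number occurs. If $k$ is odd, a positive real algebraic number $T$ occurs if and only if all its real conjugates lie in $(0,T]$. Each number that occurs does so with unit work loads on a graph with three levels. Two levels do not suffice, and perfect graphs yield no further numbers. For $k=1$ we also determine the values attained on series-parallel graphs, and give unit-load instances whose minimal polynomials have exponential degree and exponentially long coefficients.

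**1. Introduction.** A *project* consists of a nonempty directed acyclic graph $G=(V,E)$, whose vertices are jobs, and a weight $w_i>0$ for each job. A *chain* is a set of jobs on a directed path, and $\mathbf C$ denotes the family of chains. Job $i$ takes time $(w_i/r_i)^{1/k}$ when it receives the share $r_i$ of a budget $B$, and the project takes as long as its longest chain. Monma, Schrijver, Todd and Wei [MSTW] use $k=1$ to model money or manpower, and $k=2$ to model chip area. They reduce the minimization of the completion time to the convex program

$$
(P)\qquad
\begin{aligned}
\min\quad & f(\mathbf x)\equiv\sum_{i\in V}w_ix_i^{-k}\\
\text{s.t.}\quad & \sum_{i\in C}x_i\le 1\quad\text{for all } C\in\mathbf C,\\
& x_i>0\quad\text{for all } i\in V.
\end{aligned}
$$

This program has a unique optimal solution, whose components we call the *optimal times*. Its optimal value $W$ is the *equivalent load* of the project, and the minimum completion time is $T=(W/B)^{1/k}$.

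Throughout, $k$ is a positive integer and $m=k+1$. The parallel and series connections of two projects with equivalent loads $W_1$ and $W_2$ have the equivalent loads

$$
W_1+W_2\qquad\text{and}\qquad\bigl(W_1^{1/m}+W_2^{1/m}\bigr)^m. \tag{1.1}
$$

In a series connection the parts share the time in proportion to $W_j^{1/m}$. This is [MSTW, Theorem 4] with the remarks following it; the proof there applies to arbitrary parts. It gives solutions in radicals on series-parallel graphs, and [MSTW] obtain such solutions also on level graphs with the LYM property. For general graphs, with $k=1$ and unit weights, they observe that the optimal times are algebraic. They ask for polynomial bounds on the degrees of the minimal polynomials and on the lengths of their coefficients.

We ask which algebraic numbers occur at all. The *conjugates* of an algebraic number are the roots of its minimal polynomial over $\mathbb Q$. Call $\alpha$ *admissible* if it is a positive real algebraic number and, in case $k$ is odd, all its real conjugates lie in $(0,\alpha]$. A *three-level graph* has its vertices divided into three levels, so that each edge goes from one level to the next and each maximal chain meets all three.

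THEOREM 1 (Realization Theorem). *Let $k$ be a positive integer. The following conditions on a real number $\alpha$ are equivalent:*

1. *$\alpha$ is admissible.*
2. *$\alpha$ is the equivalent load of a three-level graph with positive rational weights.*
3. *$\alpha$ is the optimal value of $(P)$ for some positive rational weights and some family $\mathbf C$ of sets covering a nonempty finite set $V$.*

Condition 3 includes all directed acyclic graphs, as well as the extension to cliques of perfect graphs in [MSTW, §6].

COROLLARY 2. *Let $k$ be a positive integer.*

(a) *A number $T$ is the minimum completion time of a project with rational weights and rational budget if and only if $T$ is admissible. One may then take a three-level graph, unit weights and an integer budget.*

(b) *Every number field contained in $\mathbb R$ is generated by the optimal times of a three-level graph with unit weights.*

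(c) *Any positive real algebraic numbers $\theta_1,\dots,\theta_n$ with sum $1$ are the optimal times along a chain of some project with unit weights.*

The two applications therefore behave differently. For $k=1$, no project with rational data has minimum completion time $\sqrt2$ or $2-\sqrt2$, whereas $2+\sqrt2$, $\sqrt[3]2$ and the real root of $X^5-X-1$ all occur. For $k=2$ all five numbers occur. In both cases, nothing like the closed form for LYM graphs holds for general level graphs, even with three levels.

The closest earlier work we know is that of Abrams and Kenyon [AK]; see also [Fi]. They study a network problem with a logarithmic objective, which corresponds to the limit $k\to0$. They show that rational data give totally real fields, and that every totally real field arises if rational values may be prescribed at arbitrarily many boundary nodes. With two boundary nodes they obtain this for quadratic fields. In $(P)$ only the start and the finish are prescribed, and this is the main difficulty in our construction. We do not treat the logarithmic case.

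The form of Theorem 1 is modeled on a theorem of Freiling and Rinne [FR] and Laczkovich and Szekeres [LS]: a square can be tiled by rectangles of aspect ratio $\alpha$ exactly when $\alpha$ is algebraic and all its conjugates have positive real part. Individual instances that cannot be solved by radicals are known for facility location [Ba] and for speed scaling with a flow-time objective [Bu]. Program $(P)$ itself reappears in speed scaling as energy minimization under a deadline; see, e.g., [SFMT].

In §2, we prove that admissibility is necessary. For the converse we choose the times in a given number field and solve for the weights. The equations are then linear, and the task is to make their solution positive. §3 sets up these equations for all conjugates at once. §4 shows that regular solutions with real weights can be approximated by solutions with rational weights. In §5, three explicit families of networks complete the proofs of Theorem 1 and Corollary 2. In §6, we treat two-level and series-parallel graphs, and answer the question of [MSTW] on minimal polynomials in the negative.

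We give no bound on the size of the graphs in Theorem 1, and we do not settle the complexity of the decision problem of [MSTW, §4].

**2. Real conjugates of the optimal value.** In this section we prove that condition 3 of Theorem 1 implies condition 1. The argument pairs the times of one conjugate solution with the dual variables of another. This device goes back to Dehn's work on dissections of rectangles [De].

THEOREM 3 (Conjugate Inequality). *Let $\mathbf C$ be any family covering $V$, and let the weights be positive rationals. Then the optimal value $\alpha$ of $(P)$ is admissible.*

PROOF. The feasible set is bounded, and $f$ is strictly convex and tends to infinity when a component tends to zero. So there is a unique optimal solution $\mathbf x$. It is defined by a first-order formula over the reals with rational coefficients, and hence is algebraic by the Tarski–Seidenberg theorem. Thus $\alpha$ is positive and algebraic, and we may assume that $k$ is odd.

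Put $y_i=w_ix_i^{-m}$. By the Kuhn–Tucker conditions there are numbers $\mu_C\ge0$, vanishing unless the constraint for $C$ is tight, such that

$$
y_i=\sum_{C\ni i}\mu_C\quad\text{for all } i\in V. \tag{2.1}
$$

Let $K=\mathbb Q(\mathbf x)$, and let $\sigma:K\to\mathbb R$ be an embedding. Denote images under $\sigma$ by primes. The incidence vectors of the tight sets span a subspace that is defined by rational equations. It contains $\mathbf y$, and therefore $\mathbf y'$. Both $\mathbf x$ and $\mathbf x'$ have sum $1$ on each tight set, so $\mathbf x-\mathbf x'$ is orthogonal to this subspace. Hence

$$
\alpha'=\sum_i x_i'y_i'=\sum_i x_iy_i'. \tag{2.2}
$$

Since $m$ is even, $y_i'=w_i(x_i')^{-m}>0$. It follows that $\alpha'>0$.

Now put $r_i=w_ix_i^{-k}$ and $t_i=x_i/x_i'$. Then $\sum r_i=\alpha$, and (2.2) says that $\sum r_it_i^k=\sum r_it_i^{k+1}=\alpha'$. Therefore

$$
\alpha-\alpha'=\sum_i r_i\,\phi(t_i),\qquad\text{where }\ \phi(t)=kt^{k+1}-(k+1)t^k+1 .
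$$

The derivative of $\phi$ is $k(k+1)t^{k-1}(t-1)$, and $k-1$ is even. So $\phi\ge0$ on the whole real line, with equality only at $t=1$. We conclude that $\alpha'\le\alpha$, with equality only if $\sigma$ is the inclusion of $K$ in $\mathbb R$.

It remains to show that every real conjugate of $\alpha$ comes from a real embedding of $K$. There are $[K:\mathbb Q(\alpha)]$ embeddings $K\to\mathbb C$ that fix $\alpha$. Exactly one is real, as we have just seen, and the others come in complex conjugate pairs. Hence $[K:\mathbb Q(\alpha)]$ is odd. Each real embedding of $\mathbb Q(\alpha)$ thus has an odd number of extensions to $K$, and one of them must be real. ■

**3. Networks and equilibria.** We now represent jobs by arcs, as in the network formulation of [MSTW, §2], and allow complex solutions of the optimality conditions.

3.1. *Critical points.* Consider a directed graph with terminals $p,q$ and real arc weights $w_e>0$. The other nodes are called *inner*. A *critical point* is a complex function $u$ on the nodes, with $u(p)=0$ and $u(q)=1$, such that each arc $e=(v,v')$ has nonzero *length* $x_e=u(v')-u(v)$ and the *flow*

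$$
y_e=w_ex_e^{-m}
$$

is conserved at every inner node. We call $u(v)$ the *position* of $v$. The *value* of $u$ is the net flow out of $p$. By conservation it equals $\sum_e x_ey_e=\sum_e w_ex_e^{-k}$.

A critical point is *positive* if all lengths are positive reals. It is *regular* if the Jacobian of the net outflows at the inner nodes, with respect to their positions, is nonsingular. This Jacobian is $m$ times the Laplacian with conductances $y_e/x_e$, with the rows and columns of $p$ and $q$ deleted.

If the underlying undirected graph is a path from $p$ to $q$, then every critical point is regular. Indeed, its value $\beta$ is nonzero, and each arc has conductance $\beta/\Delta$, where $\Delta$ is the increment of $u$ across the arc in the direction of $q$. A vector in the kernel, extended by zero at $p$ and $q$, therefore has increments proportional to those of $u$. Its increments sum to $0$ and those of $u$ sum to $1$, so the vector vanishes.

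We call the weighted graph a *network* if every node lies on a directed path from $p$ to $q$, and the inner nodes are divided into sets $L$ and $R$ so that every arc has one of the forms

$$
(p,v),\quad (v,q),\quad (l,r)\qquad(v\in L\cup R,\ l\in L,\ r\in R).
$$

Every network has a positive critical point. To obtain it, minimize $\sum w_ex_e^{-k}$ over the bounded open set of real positions with positive lengths. This set contains the point that places $L$ at $1/3$ and $R$ at $2/3$, so the minimum $W_0$ satisfies

$$
W_0\le 3^k\sum_e w_e. \tag{3.1}
$$

The positive critical point is regular, because its conductances are positive and the network is connected.

3.2. *All conjugates at once.* Fix a number field $K\subset\mathbb R$ of degree $d$. Let $\sigma_1,\dots,\sigma_d$ be its embeddings in $\mathbb C$, with $\sigma_1$ the inclusion. Define $\bar s$ by $\sigma_{\bar s}=\overline{\sigma_s}$, and call the index $s$ *real* if $\bar s=s$. Put

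$$
A=\{z\in\mathbb C^d: z_{\bar s}=\overline{z_s}\text{ for all } s\},\qquad \langle h,z\rangle=\sum_s h_sz_s .
$$

With coordinatewise operations, $A$ is a real algebra of dimension $d$, and $\langle\cdot,\cdot\rangle$ is a nondegenerate real bilinear form on it. A real scalar is identified with the corresponding constant vector. For $\alpha\in K$ we write $\hat\alpha=(\sigma_s\alpha)_s$, and $\hat K$ denotes the set of these vectors.

We use two standard facts. First, a $\mathbb Q$-basis of $\hat K$ is an $\mathbb R$-basis of $A$, so $\hat K$ is dense in $A$. Second, since $\mathbb C^d=A\oplus iA$, a nonzero complex polynomial cannot vanish on a nonempty open subset of $A^n$.

An *equilibrium* is a network with positions in $A$ such that each of the $d$ coordinates is a critical point and the first coordinate is positive. Its lengths, flows and value lie in $A$. It is *regular* if every coordinate is regular. We shall compare the following two subsets of $A$:

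- $\mathcal V$ is the set of values of regular equilibria.
- $\mathcal L$ is the set of all $\hat\alpha$ such that $\alpha$ is the equivalent load of a three-level graph with rational weights and with optimal times in $K$.

Both sets are closed under addition, by parallel connection. By scaling the weights, $\mathcal V$ is closed under positive real multiples and $\mathcal L$ under positive rational multiples.

LEMMA 4. *If an equilibrium has rational weights and all its positions lie in $\hat K$, then its value lies in $\mathcal L$.*

PROOF. Let the value be $\hat\alpha$, and consider the first coordinate. Subdivide each arc $(p,r)$ with $r\in R$, and each arc $(l,q)$ with $l\in L$, at its midpoint. Give both halves $2^{-m}$ times the old weight, which preserves the flow. Every directed path from $p$ to $q$ now has three arcs.

Take the arcs as jobs, with an edge from $e$ to $e'$ when the head of $e$ is the tail of $e'$. This is a three-level graph whose maximal chains are the paths from $p$ to $q$. The lengths $\mathbf x$ lie in $K$, are feasible for $(P)$, and satisfy $f(\mathbf x)=\alpha$. The positive flow $\mathbf y$ decomposes into path flows of total size $\alpha$. So every feasible $\tilde{\mathbf x}$ satisfies $\sum y_e\tilde x_e\le\alpha=\sum y_ex_e$, and by convexity

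$$
f(\tilde{\mathbf x})\ge f(\mathbf x)-k\sum_e y_e(\tilde x_e-x_e)\ge f(\mathbf x).\qquad ■
$$

LEMMA 5. *Let $S\subseteq\hat K$ be nonempty and closed under addition and positive rational multiples. Then its closure $\overline S$ in $A$ is a convex cone, and every point of $\hat K$ in the interior of $\overline S$ belongs to $S$.*

PROOF. The first claim follows by continuity. An interior point of $\overline S$ lies inside a $d$-dimensional simplex with vertices in $\overline S$, and after a small perturbation the vertices lie in $S$. If the point is in $\hat K$, its barycentric coordinates are positive rationals. ■

**4. Approximation by rational projects.** The goal of this section is the inclusion $\mathcal V\subseteq\overline{\mathcal L}$. We enlarge a regular equilibrium by light arcs until every small movement of its nodes can be balanced by a small change of weights. We then move the nodes into $\hat K$. The principle that an infinitesimally rigid framework keeps a strictly signed stress under perturbation is borrowed from the theory of tensegrities [RW].

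4.1. *Rigidity.* Consider a graph with positions $u(v)\in\mathbb C^d$, in which no arc length has a zero coordinate. Call it *rigid* if the only functions $h$ from the nodes to $\mathbb C^d$ that satisfy

$$
\bigl\langle h(v')-h(v),\,(u(v')-u(v))^{-m}\bigr\rangle=0\quad\text{for every arc }(v,v') \tag{4.1}
$$

are the constants. This says that (4.1) has the largest possible rank, so rigidity survives small changes of the positions.

Let $a_1,\dots,a_d$ be vectors of independent indeterminates $a_{is}$, and let $z$ be any vector not involving them. Then

$$
\det\bigl[(z_s-a_{is})^{-m}\bigr]_{i,s=1}^d\ne0, \tag{4.2}
$$

because the entries are algebraically independent.

LEMMA 6 (Rigidity Lemma). *There are an integer $n\ge d$ and a nonzero polynomial on $(\mathbb C^d)^{2n}$ with the following property. Wherever the polynomial does not vanish, the complete bipartite graph with positions $a_1,\dots,a_n$ on one side and $b_1,\dots,b_n$ on the other is rigid.*

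PROOF. Regard all coordinates $a_{is},b_{js}$ as independent indeterminates. Let $F_n$ be the field generated over $\mathbb C$ by those with $i,j\le n$. Let $M_n$ be the space of solutions over $F_n$ of

$$
\langle h_j-g_i,\,(b_j-a_i)^{-m}\rangle=0\qquad(1\le i,j\le n). \tag{4.3}
$$

It suffices to find $n\ge d$ for which every solution has $g_1=\dots=g_n=h_1=\dots=h_n$. The numerator of a nonzero minor of order $d(2n-1)$, multiplied by all the $b_{js}-a_{is}$, is then the required polynomial.

For $n\ge d$, a solution of the system for $n+1$ is determined by its restriction to the indices at most $n$, by (4.2). Hence $\dim M_{n+1}\le\dim M_n$. Choose $n\ge d$ for which equality holds. Then every $(g,h)\in M_n$ extends to a solution in $M_{n+1}$.

Write $\xi=a_{n+1}$ and $\eta=b_{n+1}$, and let $\Gamma=g_{n+1}$ and $H=h_{n+1}$ be the new vectors of the extension. The equations with $i\le d$ and $j=n+1$ determine $H$, so its entries lie in $F_n(\eta)$. Likewise the entries of $\Gamma$ lie in $F_n(\xi)$. For each $s$, the equation with $i=j=n+1$ gives

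$$
H_s-\Gamma_s=-(\eta_s-\xi_s)^m\sum_{t\ne s}\frac{H_t-\Gamma_t}{(\eta_t-\xi_t)^m}.
$$

The denominator of the sum is not divisible by $\eta_s-\xi_s$. Differentiate with respect to any coordinate of $\eta$, and then substitute $\eta_s$ for $\xi_s$. The right side vanishes because $m\ge2$. The left side is the corresponding partial derivative of $H_s$, which does not involve $\xi$. Thus $H$ does not depend on $\eta$.

For $i\le n$ we now have $\sum_s(H_s-g_{is})(\eta_s-a_{is})^{-m}=0$ identically in $\eta$, so $g_i=H$. Finally, (4.2) and (4.3) give $h_j=H$ for all $j\le n$. ■

4.2. *Stars.* To use Lemma 6 we need an open set of positions in $A$ at which a node can be balanced. We balance it against nodes at real positions, which play the role of the prescribed boundary nodes in [AK].

LEMMA 7 (Star Lemma). *For every $\delta>0$ there are finitely many numbers $c_\nu\in(0,\delta)$ and a nonempty open set $\Omega\subset A$ with the following property. Each $z\in\Omega$ satisfies $0<z_1<\min_\nu c_\nu$, and there are numbers $\lambda_\nu>0$ for which $z_1,\dots,z_d$ are simple zeros of*

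$$
\Phi(X)=X^{-m}-\sum_\nu\lambda_\nu(c_\nu-X)^{-m}.
$$

PROOF. By homogeneity we may take $\delta=3$. Put $c_0=1$ and $\lambda_0=2^{-m}$, and let

$$
\Phi_0(X)=X^{-m}-(2-2X)^{-m}.
$$

This function has a simple zero at $2/3$ and is positive on $(2,3)$. On $(1,2)$ it is negative for even $m$ and positive for odd $m$. Choose $md$ further distinct points $c_\nu$ in each of these two intervals, and give them the coefficients $\lambda_\nu=\varepsilon^m$.

For $\nu\ne0$, the function $\Phi(c_\nu-\varepsilon Y)$ is analytic in $(\varepsilon,Y)$ near each point with $\varepsilon=0$ and $Y\ne0$. At $\varepsilon=0$ it equals $\Phi_0(c_\nu)-Y^{-m}$, which has $m$ simple zeros. If $c_\nu\in(2,3)$, one of these zeros is real. If $c_\nu\in(1,2)$, one is nonreal, since then $\Phi_0(c_\nu)<0$ or $m\ge3$.

Fix a small $\varepsilon>0$. By the implicit function theorem, $\Phi$ has a simple real zero near $2/3$, a simple real zero near each $c_\nu\in(2,3)$, and a conjugate pair of simple nonreal zeros near each $c_\nu\in(1,2)$. We can therefore choose $z^0\in A$ whose coordinates are $d$ distinct simple zeros, with $z^0_1$ near $2/3$.

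The vectors $(c_\nu-z^0)^{-m}$ span $A$ over $\mathbb R$. Otherwise some nonzero $h\in A$ would make $\sum_sh_s(X-z^0_s)^{-m}$ vanish at every $c_\nu$. But this rational function is nonzero, because the $z^0_s$ are distinct, and its numerator has degree less than $md$.

For $z\in A$ near $z^0$, the linear system $\sum_\nu\lambda_\nu(c_\nu-z)^{-m}=z^{-m}$ thus has a real solution that depends continuously on $z$ and equals the given coefficients at $z^0$. On a small neighborhood $\Omega$ of $z^0$, the coefficients stay positive and the zeros stay simple. ■

4.3. *The approximation.* We now combine the two lemmas.

THEOREM 8 (Approximation Theorem). *$\mathcal V\subseteq\overline{\mathcal L}$.*

PROOF. Let $\mathcal E$ be a regular equilibrium with inner nodes $L\cup R$. Choose $\delta\in(0,1/2)$ so that the first coordinates of their positions lie in $(\delta,1-\delta)$. Take $n$ from Lemma 6, and take $c_\nu$ and $\Omega$ from Lemma 7.

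*Step 1: anchors.* For each $c$ among the numbers $c_\nu$ and $1-c_\nu$, add a node at position $c$, called an *anchor*. Join it from $p$ by an arc of weight $\kappa c^m$ and to $q$ by an arc of weight $\kappa(1-c)^m$, where $\kappa>0$. The anchors at $c_\nu$ go on the side of $R$, and those at $1-c_\nu$ on the side of $L$. Each new path is a regular equilibrium of value $\kappa$. We obtain a regular equilibrium $\mathcal E_1$ whose value is as close to that of $\mathcal E$ as we wish.

*Step 2: a rigid equilibrium.* Add nodes at positions $a_1,\dots,a_n\in\Omega$ on the side of $L$, and at positions $b_1,\dots,b_n\in1-\Omega$ on the side of $R$. Add the following arcs, with weights depending on a parameter $\varepsilon$.

(i) For each $i$, add an arc from $p$ to $a_i$ of weight $\varepsilon$, and arcs from $a_i$ to the anchors $c_\nu$ of weights $\varepsilon\lambda_\nu$. Here the $\lambda_\nu$ are given by Lemma 7 for $z=a_i$.

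(ii) For each $j$, add an arc from $b_j$ to $q$ of weight $\varepsilon$, and arcs from the anchors $1-c_\nu$ to $b_j$ of weights $\varepsilon\lambda_\nu$. Here the $\lambda_\nu$ are given by Lemma 7 for $z=1-b_j$.

(iii) Add all arcs $(a_i,b_j)$, $(a_i,r)$ and $(l,b_j)$, where $r\in R$ and $l\in L$ are inner nodes of $\mathcal E$. Give them weight $\varepsilon^2$.

For $\varepsilon>0$ this is a network, and all lengths have positive first coordinates.

We choose the $a_i$ and $b_j$ to meet three requirements. No length has a zero coordinate. The polynomial of Lemma 6 does not vanish. For the position $z$ of every node of $\mathcal E_1$, the determinant (4.2) and its analogue for $b_1,\dots,b_d$ do not vanish. Such a choice exists because $\Omega$ is open and only finitely many nonzero polynomials have to be avoided.

The enlarged graph is then rigid. Indeed, a solution of (4.1) is constant on the nodes $a_i,b_j$ by Lemma 6. Every other node, including $p$ and $q$, is adjacent to all the $a_i$ or to all the $b_j$. By (4.2) the solution takes the same constant value there.

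It remains to restore conservation. Let all inner positions vary, and divide the conservation equations at the nodes $a_i,b_j$ by $\varepsilon$. The resulting system is smooth in the positions and in $\varepsilon$, also at $\varepsilon=0$. At $\varepsilon=0$ it is satisfied by the chosen positions, by Lemma 7. Its Jacobian there is block triangular, because the equations at the old nodes do not involve the new ones. One diagonal block is the Jacobian of $\mathcal E_1$. The others are, up to sign, multiplication by $\Phi'(a_i)$ or $\Phi'(1-b_j)$ for the respective functions $\Phi$. All these blocks are invertible.

For small $\varepsilon>0$, the implicit function theorem now gives an equilibrium $\mathcal E_2$ with positions close to the chosen ones. It is rigid, and its value $\beta$ is as close to that of $\mathcal E_1$ as we wish.

*Step 3: rounding.* Let $N$ be the node set of $\mathcal E_2$, and let $u$ be its positions. Let $D_u$ be the real linear map that sends a vector of arc weights to the net outflows at the nodes other than $q$. This map is onto $A^{N\setminus\{q\}}$. Otherwise a nonzero $h$ orthogonal to its image, extended by $h(q)=0$, would be a nonconstant solution of (4.1).

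The equilibrium equations say that $D_u\mathbf w$ is $\beta$ at $p$ and zero at the inner nodes. Write them in a $\mathbb Q$-basis of $\hat K$, and select columns of $D_u$ that form a nonsingular square matrix. Replace $\beta$ and the inner positions by nearby points of $\hat K$. Replace the weights of the unselected arcs by nearby rationals. The equations for the selected weights now have rational coefficients, and their unique solution is close to the old one. It is therefore rational and positive. By Lemma 4, the new value lies in $\mathcal L$. ■

**5. Realization on three levels.** By Theorem 8, we may now work with real weights. Let $U_K$ be the open cone of all $z\in A$ with $z_1>0$ such that, for every real index $s\ne1$,

$$
0<z_s<z_1\quad\text{if $k$ is odd},\qquad\qquad z_s>\tfrac56z_1\quad\text{if $k$ is even}.
$$

The coordinates at nonreal indices are unrestricted.

LEMMA 9. *$U_K\subseteq\overline{\mathcal V}$.*

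PROOF. We first treat the nonreal indices, and then the two parities.

*Nonreal indices.* Let $\omega=e^{i\pi/m}$ if $m$ is even, and $\omega=e^{2\pi i/m}$ if $m$ is odd. In both cases $(-\omega)^m=-1$. Let $\rho,\tau>0$, and put $\zeta=\rho+\tau\omega$.

Form a zigzag path with nodes $p=v_0,v_1,\dots,v_{2n+1}=q$. It has forward arcs $(v_{2j},v_{2j+1})$ of weight $(\rho/(n+1))^m$ for $0\le j\le n$, and backward arcs $(v_{2j},v_{2j-1})$ of weight $(\tau/n)^m$ for $1\le j\le n$. Define positions by

$$
u(v_{2j+1})-u(v_{2j})=\frac{\rho}{(n+1)\zeta},\qquad u(v_{2j})-u(v_{2j-1})=\frac{\tau\omega}{n\zeta}.
$$

These increments sum to $1$. The forward arcs carry the flow $\zeta^m$, and the backward arcs carry $-\zeta^m$. So $u$ is a critical point of value $\zeta^m$, and it is regular by §3.1.

Put the inner nodes of even index in $L$ and those of odd index in $R$. To obtain a network, add all arcs $(p,l)$ and $(r,q)$ with a small weight $\varepsilon$. Their lengths have the form $(\rho'+\tau'\omega)/\zeta$ with $\rho',\tau'>0$, so they are nonzero. By the implicit function theorem, the network has a regular critical point with value close to $\zeta^m$. By (3.1), its positive critical point has value at most

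$$
3^k\bigl(\rho^m(n+1)^{-k}+\tau^mn^{-k}+2n\varepsilon\bigr).
$$

This is arbitrarily small if we take first $n$ large and then $\varepsilon$ small.

Let $s$ be a nonreal index. Use the complex critical point in coordinate $s$, its conjugate in coordinate $\bar s$, and the positive critical point in all other coordinates. In the limit, $\overline{\mathcal V}$ contains the vector with $\zeta^m$ at $s$, its conjugate at $\bar s$, and zeros elsewhere. As $\rho$ and $\tau$ vary, $\zeta^m$ covers the open upper half-plane, and we may exchange $s$ and $\bar s$. Since $\overline{\mathcal V}$ is a closed convex cone,

$$
\overline{\mathcal V}\ \text{ contains every } z\in A \text{ that vanishes at all real indices.} \tag{5.1}
$$

*Odd $k$.* Take a directed path of two arcs with weights $1$ and $\tau^m$, where $0<\tau<1$. Since $m$ is even, both positions $1/(1\pm\tau)$ of the middle node are critical points. They are regular, their values are $(1\pm\tau)^m$, and the one with the plus sign is positive. Use the minus sign on any set of real indices other than $1$, and the plus sign elsewhere. Let $\tau\to1$ and divide by $2^m$. Then $\overline{\mathcal V}$ contains the vector that is $0$ on the chosen set and $1$ elsewhere. Nonnegative combinations of these vectors, together with (5.1), give all of $U_K$.

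*Even $k$.* Now $\omega=1$ also satisfies $(-\omega)^m=-1$, and with this choice the zigzag gives a real critical point. Hence $\overline{\mathcal V}$ contains the unit vector at each real index $s\ne1$.

Next take the network with arcs $(p,l),(l,r),(r,q)$ of weight $1$ and arcs $(p,r),(l,q)$ of weight $1/2$. Its positive critical point has value $W_0\ge3^{k+1}$, since the first three lengths sum to $1$. Reversing the arc $(l,r)$ gives another network. Testing the positions $u(r)=1/3$ and $u(l)=2/3$, we see that its positive critical point has value

$$
W_1\le 2(3/2)^k+3^k+3^k\le\tfrac52\cdot3^k\le\tfrac56W_0 .
$$

Since $m$ is odd, reversing an arc changes the signs of both its length and its flow, and leaves the conservation equations unchanged. So $W_1$ is also the value of a regular real critical point of the original network. Hence $\mathcal V$ contains $(1,\theta,\dots,\theta)$, where $\theta=W_1/W_0\le5/6$. Together with the unit vectors and (5.1), this gives all of $U_K$. ■

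Lemma 9, Theorem 8 and Lemma 5 yield

$$
U_K\cap\hat K\subseteq\mathcal L. \tag{5.2}
$$

PROOF OF THEOREM 1. The implication (2) $\Rightarrow$ (3) is immediate, and (3) $\Rightarrow$ (1) is Theorem 3.

(1) $\Rightarrow$ (2): Let $\alpha$ be admissible. If $k$ is odd, take $K=\mathbb Q(\alpha)$. Distinct embeddings give distinct conjugates, so $\hat\alpha\in U_K$.

If $k$ is even, choose by density an element $\gamma>0$ of $\mathbb Q(\alpha)$ that is negative under every real embedding other than the inclusion. Take $K=\mathbb Q(\alpha,\sqrt\gamma)$. Every real embedding of $K$ sends $\gamma$ to a positive number, and therefore fixes $\alpha$. Again $\hat\alpha\in U_K$.

In both cases (5.2) applies. ■

PROOF OF COROLLARY 2. Rational weights can be replaced by unit weights as follows. Multiply them by a common denominator $B$. Then replace each job of integer weight $w$ by $w$ unit jobs with the same predecessors and successors. By uniqueness of the optimum, the copies of a job have equal times. So the optimal times are preserved, the equivalent load is multiplied by $B$, and a three-level graph remains one.

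(a) By this remark and Theorem 1, it suffices to show that $T>0$ is admissible exactly when $T^k$ is. This is clear for even $k$. Let $k$ be odd and $T$ algebraic, and put $F=\mathbb Q(T^k)$ and $e=[\mathbb Q(T):F]$. The conjugates of $T$ over $F$ have modulus $T$ and their product is real, so $T^e\in F$. Then $T^{\gcd(e,k)}\in F$, which forces $e$ to divide $k$. Thus $e$ is odd, and every real embedding of $F$ extends to a real embedding of $\mathbb Q(T)$. The real conjugates of $T^k$ are therefore the $k$th powers of those of $T$. The claim follows because $t\mapsto t^k$ is increasing.

(b) The proper subfields of $K$ span finitely many proper subspaces of $A$. Hence some generator $\alpha$ of $K$ has $\hat\alpha\in U_K$. The project given by (5.2) has its optimal times in $K$, and the field they generate contains $\alpha$.

(c) We first find $\gamma>0$ such that each $\gamma\theta_j^m-1$ is the equivalent load of a project with rational weights. If $k$ is even, any large integer will do, by Theorem 1. If $k$ is odd, let $K=\mathbb Q(\theta_1,\dots,\theta_n)$. Each $\theta_j^m$ is positive under every real embedding. Choose $\gamma\in K$ so that it is large under all real embeddings, and much larger under the inclusion than under the others. Then (5.2) applies to each $\gamma\theta_j^m-1$.

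Put a single job of weight $1$ in parallel with the $j$th project, to obtain a block of equivalent load $\gamma\theta_j^m$. Connect the blocks in series. The $j$th block receives the time $\theta_j$, and its single job uses all of this time. These jobs form the required chain. ■

**6. Special graphs.** In this section we compare Theorem 1 with two classes on which closed forms exist.

6.1. *Two levels.* Suppose that no chain has three vertices. The problem then decomposes, as in Körner and Marton's computation of the entropy of a bipartite graph [KM]. Take multipliers as in (2.1), and form the graph on $V$ whose edges are the two-element chains with $\mu_C>0$.

An isolated vertex $i$ of this graph has $x_i=1$ and contributes $w_i$ to $f$. Any other component has a set $X$ of initial jobs with a common time $\theta$, and a set $Y$ of final jobs with the time $1-\theta$. Let $w(X)$ and $w(Y)$ be their total weights. Summing (2.1) over each side gives $w(X)\theta^{-m}=w(Y)(1-\theta)^{-m}$. So the component contributes $(w(X)^{1/m}+w(Y)^{1/m})^m$.

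For rational weights, the equivalent load is thus expressible by radicals. The polynomial $X^5-X-1$ has Galois group $S_5$ and a single real root, which is positive and hence admissible. So three levels are needed in Theorem 1, for every $k$.

6.2. *Series-parallel graphs.* These are the graphs built from single vertices by series and parallel connections. For $k=1$ we can say exactly which values the rules (1.1) produce. A number is *constructible* if it lies in a tower of quadratic extensions of $\mathbb Q$.

THEOREM 10. *Let $k=1$. A positive real number $\alpha$ is the equivalent load of a series-parallel graph with rational weights if and only if it is constructible and all its conjugates are real and lie in $(0,\alpha]$.*

PROOF. For necessity, use induction on the graph. The new load is $W_1+W_2$ or $W_1+W_2+2\sqrt{W_1W_2}$, where all conjugates of $W_1$ and $W_2$ are positive reals. So it is constructible and has only real conjugates. Theorem 3 places them in the required interval.

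Conversely, let $\alpha$ satisfy the conditions. The normal closure of $\mathbb Q(\alpha)$ has a $2$-group as its Galois group. Hence $\mathbb Q(\alpha)$ is itself the top of a tower of quadratic extensions, and all fields in this tower are totally real. For each such field $K$, let $S_K\subseteq\hat K$ be the image of the series-parallel loads that lie in $K$. We show by induction that $U_K\cap\hat K\subseteq S_K$, which proves the theorem. For $K=\mathbb Q$ a single job suffices.

Let $K=F(\sqrt\delta)$, and assume the claim for $F$. All conjugates of $\delta$ are positive. The requirement that the images of $\gamma$ and $\gamma\delta$ both lie in $U_F$ is therefore a nonempty open condition, and the elements $\gamma\in F$ that meet it span $F$ over $\mathbb Q$. For each of them, $\gamma$, $\gamma\delta$ and $\gamma+\gamma\delta+2\gamma\sqrt\delta$ are series-parallel loads. So $S_K$ spans $\hat K$, and the convex cone $\overline{S_K}$ has a nonempty interior $O$. By Lemma 5, $O\cap\hat K\subseteq S_K$.

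Let $\hat\gamma\in O\cap\hat K$, and let $\epsilon\in\{-1,1\}^d$ have $\epsilon_1=1$. If $t\in K$ and $\hat t$ is close to $\epsilon$, then $t>0$ and $\hat\gamma\hat t^2\in O$. Connecting the loads $\gamma$ and $\gamma t^2$ in series gives $\hat\gamma(1+\hat t)^2\in S_K$. Let $\hat t\to\epsilon$, and then let $\hat\gamma\to1$; the latter is possible because $1\in S_K\subseteq\overline O$. Thus $\overline{S_K}$ contains $(1+\epsilon)^2/4$, which is an arbitrary zero-one vector with first coordinate $1$. It follows that $U_K\subseteq\overline{S_K}$, and Lemma 5 completes the induction. ■

6.3. *Degree and height.* Theorem 1 does not relate the minimal polynomial to the number of jobs. We close with an elementary example which shows that neither of the polynomial bounds sought in [MSTW, §4] holds.

THEOREM 11. *Let $k=1$, $j\ge1$ and $D=2^j$. There is a series-parallel graph with $2j+3$ unit-weight jobs for which the equivalent load and one of the optimal times both have degree $D$. The minimal polynomial over $\mathbb Z$ of each has a coefficient of absolute value at least $5^{D/4}/(D+1)$.*

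PROOF. Let $G_0$ be a chain of two jobs. Obtain $H_i$ from $G_i$ by adding one job in series, and $G_{i+1}$ from $H_i$ by adding one job in parallel. By (1.1), $G_i$ has load $t_i^2$, where

$$
t_0=2,\qquad t_{i+1}=\sqrt{(t_i+1)^2+1}.
$$

The graph $H_j$ has $2j+3$ jobs and load $\alpha=(t_j+1)^2$. Its last job has the optimal time $x=1/(t_j+1)$.

Put $K_i=\mathbb Q(t_0,\dots,t_i)$. We claim, for $i\ge1$, that $[K_i:K_{i-1}]=2$ and that $K_{i-1}$ embeds in the $3$-adic field $\mathbb Q_3$ with $t_{i-1}\equiv-1\pmod 3$. This holds for $i=1$, since $t_1=\sqrt{10}$. Given the claim for $i$, we have $t_i^2\equiv1$. By Hensel's lemma the embedding has two extensions to $K_i$, with $t_i\equiv1$ and with $t_i\equiv-1$. Under the first, $(t_i+1)^2+1\equiv2$ is not a square, so $[K_{i+1}:K_i]=2$. The second continues the induction. Thus $[K_j:\mathbb Q]=D$.

By the recurrence, every embedding $\sigma$ of $K_j$ in $\mathbb C$ is real and has $(\sigma t_j)^2\ge1$. Suppose $\sigma$ is not the inclusion. At the first index where they differ, $\sigma t_i=-t_i$, so $|\sigma t_i+1|<t_i+1$. This strict inequality persists for all later indices. Hence $\sigma\alpha\ne\alpha$. So $\alpha$ generates $K_j$, and so does $x$, since $\alpha=x^{-2}$.

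Let $P$ and $Q$ be the minimal polynomials of the algebraic integers $\alpha$ and $t_j+1$. The embeddings come in $D/2$ pairs that send $t_j$ to opposite numbers $\pm t$, and

$$
\bigl(1+(1+t)^2\bigr)\bigl(1+(1-t)^2\bigr)=4+t^4\ge5 .
$$

Therefore $|P(-1)|=|Q(\sqrt{-1})|^2\ge5^{D/2}$, which gives the bound for both $P$ and $Q$. The minimal polynomial of $x$ has the coefficients of $Q$ in reverse order. ■
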